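# A Note on the Exact Asymptotic Minimax Regret of Capacitated MNL-Bandit Assortment Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic assortment selection under the multinomial logit (MNL) model with $N$ items, capacity $K$ and horizon $T$. We show that the minimax regret is $(1+o(1))N\Psi(T/N)$ for an explicit function $\Psi$, uniformly in $T$, once $K$ and $N/K$ exceed a fixed power of $\log N$. This replaces the lower bound $10^{-3}\min\{\sqrt{NT},T\}$ of Chen and Wang by an asymptotic equality. The regret passes from $T$ at short horizons to $0.4380\ldots\sqrt{NT}$ at long ones.

**Keywords:** assortment selection, multinomial logit model, minimax regret, sharp constants, sequential testing

## 1. Introduction

A retailer has $N$ items with known revenues $r_i\in(0,1]$ and unknown preference parameters $v_i>0$. Customer $t=1,\dots,T$ is offered a set $S_t\subseteq[N]$ with $|S_t|\le K$. Writing $v(S)=\sum_{i\in S}v_i$, the customer buys $i\in S_t$ with probability $v_i/(1+v(S_t))$ and otherwise buys nothing. We denote the choice by $i_t$, with $i_t=0$ and $r_0=0$ for no purchase. Let
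$$R(S)=\frac{\sum_{i\in S}r_iv_i}{1+v(S)},\qquad \theta^*=\max_{|S|\le K}R(S),\qquad \mathrm{Reg}^*(N,T,K)=\inf_\pi\sup_{v,r}\mathbb E\sum_{t=1}^T\big(\theta^*-R(S_t)\big).$$
The infimum is over all policies, including randomized ones.

Chen and Wang [5] proved that $\mathrm{Reg}^*\ge10^{-3}\min\{\sqrt{NT},T\}$ for $K\le N/4$. Agrawal et al. [1] proved the upper bound $O(\sqrt{NT\log NT}+N\log^2NT)$ when all $v_i\le1$. Later work gave lower bounds of order $\sqrt{NT}$ for every fixed revenue vector [8], and $\widetilde O(\sqrt{NT})$ policies that update after every customer [4, 9]. These results concern the order of the regret and do not identify its leading term.

This note determines the leading term at every horizon. Put $\varphi(\varepsilon)=\varepsilon+(1-\varepsilon)\log(1-\varepsilon)$ and
$$\Psi(\tau)=\sup_{0<\varepsilon<1,\ z>0}\ \varepsilon z\left(1-\frac{e^{\varphi(\varepsilon)z}-1}{\varphi(\varepsilon)\,(\tau+\varepsilon z)}\right).\tag{1}$$

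**Theorem 1.** *Let $N\to\infty$, and let $T\ge1$ depend on $N$ in an arbitrary way.*

*(a) If $\min\{K,N/K\}\to\infty$, then $\mathrm{Reg}^*(N,T,K)\ge(1-o(1))\,N\Psi(T/N)$.*

*(b) If $\min\{K,N/K\}\ge(\log N)^{201}$, then $\mathrm{Reg}^*(N,T,K)\le(1+o(1))\,N\Psi(T/N)$.*

**Remark 1.** Let $L_*=1.5936\ldots$ be the positive root of $L=2(1-e^{-L})$. By Lemma 1 below, under the condition in (b),
$$\mathrm{Reg}^*\sim T\ \text{ if }T/N\to0,\qquad \mathrm{Reg}^*\sim C_*\sqrt{NT}\ \text{ if }T/N\to\infty,$$
where $C_*=\sqrt{8L_*(2-L_*)/27}=0.4380\ldots$. The function $\Psi$ describes the whole transition between these regimes. For example, $(\varepsilon,z)=(0.97,0.6)$ gives $\Psi(1)>0.29$.

Part (b) allows arbitrary revenues and unbounded $v_i$, while part (a) uses only instances with $r_i=1$ and $v_i\le1$. The asymptotics are therefore unchanged under either restriction.

The hard instances have two preference values, as in [5]. In place of Pinsker's inequality we use a pathwise differential inequality for the posterior. The upper bound borrows the epochs of [1], the search over revenue levels of [6], and confidence radii of the type used in [2]. It screens items with Wald's sequential test [10], in the spirit of quickest search [7] and infinite-armed bandits [3]. Its main new step is Lemma 3, which shows that unequal weights among the best items do not make screening more costly than the worst case of equal weights.

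Some restriction on $K$ is necessary, since the regret is $O(\sqrt T)$ when $K=N$ [6]. We do not determine the leading term for bounded $K$ or for $K$ proportional to $N$. The exponent $201$ has not been optimized, and the policy in (b) is a proof device, not a practical proposal.

## 2. Roadmap of the proof

Throughout, $\tau=T/N$. We use the functions
$$h(y)=\frac{e^y-1}{y},\qquad \chi(y)=\frac{y}{1-e^{-y}},\qquad \psi(y)=1-\frac1{\chi(y)},\qquad \sigma(y)=\frac{\chi(y)-1}{y},$$
extended to $y=0$ by continuity. Here $h(y)=\int_0^1e^{yt}dt$ is log-convex and $\psi(y)=\int_0^1(1-e^{-yt})dt$ is concave. Also $h'/h=\sigma$ and $\chi'/\chi=1-\sigma$. The ratio $h(y)/y$ is minimized at $L_*$, where $\sigma(L_*)=1/L_*$ and $h(L_*)=1/(2-L_*)<3$.

For part (a) we hide about $K$ good items among slightly worse ones. The retailer can search only with the slots that are not yet occupied by good items. This limits the speed at which good items are found (Lemma 2).

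For part (b), suppose first that $\theta^*$ is known. Random thinning of purchases turns the problem into that of finding $K$ items of largest total weight. A pilot of negligible cost estimates the distribution of the weights (Lemmas 7 and 8). The items are then tested sequentially against a price computed from this estimate (Lemmas 9–11), and Lemmas 3 and 4 bound the cost by $N\Psi(\tau)$. Finally, a bisection built from the same pilot locates $\theta^*$.

## 3. Proof of Theorem 1(a)

### 3.1. The function $\Psi$

The expression maximized in (1) equals $(1-\vartheta)\varepsilon z$, where
$$L=\varphi(\varepsilon)z,\qquad \vartheta=\frac{z\,h(L)}{\tau+\varepsilon z}.\tag2$$

**Lemma 1.** *The function $\Psi$ is positive, nondecreasing and continuous, and $\Psi(\tau)\le\min\{\tau,2\sqrt\tau\}$. Moreover, $\Psi(\tau)=(1-O(\tau^{1/3}))\tau$ as $\tau\to0$, and $\Psi(\tau)\sim C_*\sqrt\tau$ as $\tau\to\infty$.*

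*Proof.* Small $z$ gives $\vartheta<1$, and only such pairs matter. For them the derivative of the objective in $\tau$ lies in $[0,1]$, so $\Psi$ is nondecreasing and continuous. Since $\vartheta\ge\varepsilon z/(\tau+\varepsilon z)$, the objective is at most $\tau$. Since $h(L)\ge1+L/2$ and $\varphi(\varepsilon)\ge\varepsilon^2/2$, the condition $\vartheta<1$ forces $\varepsilon z\le2\sqrt\tau$. Taking $\varepsilon\to1$ and $z=\tau^{2/3}$ gives the behavior at $0$.

Next,
$$(\varepsilon z)^2\le2Lz\le2\vartheta(\tau+2\sqrt\tau)L_*/h(L_*),$$
and $\vartheta(1-\vartheta)^2\le4/27$. Hence $\Psi(\tau)\le C_*(\tau+2\sqrt\tau)^{1/2}$. This is attained asymptotically by $z=\tau/(3h(L_*))$ and $L=L_*$, for which $\varepsilon\to0$ and $\vartheta\to1/3$. ∎

### 3.2. The posterior argument

**Lemma 2.** *Suppose $\min\{K,N/K\}\to\infty$, and that $\tau$ and $1-\varepsilon$ are bounded away from $0$. Suppose $L$ and $\vartheta$ in (2) converge to limits in $(0,\infty)$ and $(0,1)$, respectively. Then $\mathrm{Reg}^*\ge(1-o(1))N(1-\vartheta)\varepsilon z$.*

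*Proof.* Let $r_i=1$ and $W=\vartheta/(1-\vartheta)$. Each item is independently *good* with probability $K/N$. Good items have $v_i=W/K$ and the others have $v_i=(1-\varepsilon)W/K$.

Embed the problem in continuous time. While $S$ is offered, no-purchases occur at rate $1$ and purchases of $i\in S$ occur at rate $v_i$. Each event is one customer, so the choices have the correct law. Let $\Theta$ be the time of the $T$-th customer, and extend the policy arbitrarily beyond it. Put
$$n=\frac{Nzh(L)}W,\qquad\beta=\frac{W\varphi(\varepsilon)}N,\qquad f(t)=\frac{\varepsilon W}{\beta}\log(1+\beta t).$$
Then $\beta n=e^L-1$, $f(n)=N\varepsilon z$ and $(1+W)n-f(n)=T$. In particular $n\asymp T$.

Let $q_i(t)$ be the posterior probability that $i$ is good, given the history and the event times. The likelihood factorizes over items, so the posterior is a product measure. In this filtration an offered item is bought at rate $\bar v_i=(1-\varepsilon(1-q_i))W/K$. Complete the assortment offered at time $t$ to a $K$-set $\widetilde S_t$, and define
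$$u(t)=\frac1K\sum_{i\in\widetilde S_t}(1-q_i(t)),\qquad U(t)=\int_0^tu.$$

While $i$ is offered, $\log q_i$ decreases at rate $W/K-\bar v_i$. At a purchase of $i$ it jumps by $\log(W/(K\bar v_i))=O(\varepsilon)$. By convexity of $\varphi$, its drift is
$$-\frac WK\varphi\big(\varepsilon(1-q_i)\big)\ge-\frac WK\varphi(\varepsilon)(1-q_i).$$

We use three martingales on $[0,n]$:

- the martingale part of $\sum_i\log q_i$, with variance $O(n\varepsilon^2)=O(N)$;
- the process $\sum_iq_i-K$, with variance at most $K$;
- the compensated number of customers, with variance $O(T)$.

By Doob's inequality, with probability $1-o(1)$ they are uniformly $o(N)$, $o(K)$ and $o(T)$, respectively. We work on this event.

The AM–GM inequality and $\log q_i\le0$ give
$$Ku(t)+o(K)=\sum_{i\notin\widetilde S_t}q_i\ge(N-K)\exp\left(\frac{\sum_{i=1}^N\log q_i}{N-K}\right)\ge(1-o(1))K\exp\left(-\frac{N\beta U(t)}{N-K}\right).$$
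Thus $U'\ge(1-o(1))e^{-\beta U}$ as long as $\beta U\le L$. Integrating, we obtain $\varepsilon WU(t)\ge(1-o(1))f(t)$ for all $t\le n$.

Customers arrive at rate at most $1+W-\varepsilon Wu(t)$. If $\Theta<n$, it follows that $(1+W)\Theta-f(\Theta)\ge T-o(T)$. The function $(1+W)t-f(t)$ has derivative at least $1$ and equals $T$ at $n$. Hence $\Theta\wedge n\ge(1-o(1))n$, and so $\varepsilon WU(\Theta\wedge n)\ge(1-o(1))N\varepsilon z$.

Finally let $V=\max_{|S|\le K}v(S)$. Then $V\le W$ and $\mathbb E(W-V)\le\varepsilon W/\sqrt K$. Regret accrues at rate
$$(\theta^*-R(S))(1+v(S))=\frac{V-v(S)}{1+V}\ge(1-\vartheta)(V-v(S)).$$
The Bayes regret is therefore at least
$$(1-\vartheta)\Big(\varepsilon W\,\mathbb E\,U(\Theta\wedge n)-n\varepsilon W/\sqrt K\Big)\ge(1-o(1))(1-\vartheta)N\varepsilon z.\qquad∎$$

To prove part (a), pass to a subsequence on which $\tau$ has a limit in $[0,\infty]$. If the limit is finite and positive, apply Lemma 2 to a fixed, nearly optimal pair $(\varepsilon,z)$. If it is infinite, use the pair at the end of the proof of Lemma 1.

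If the limit is $0$, fix $\tau_1>0$ and let $T_1=\lceil\tau_1N\rceil$. Restarting a policy every $T$ customers shows that $\mathrm{Reg}^*(N,T_1,K)\le\lceil T_1/T\rceil\,\mathrm{Reg}^*(N,T,K)$. Hence $\liminf\mathrm{Reg}^*/T\ge\Psi(\tau_1)/\tau_1$, which tends to $1$ as $\tau_1\to0$. Since $N\Psi(\tau)\le T$, part (a) follows.

## 4. Proof of Theorem 1(b)

### 4.1. Two analytic inequalities

For $\ell\ge0$ define
$$\mu(\ell)=\sup_{\lambda\ge0}\frac{\psi(\lambda)}{h(\lambda\ell)}.$$
This function is nonincreasing, and $\mu(\ell)\le\min\{1,1/\ell\}$.

**Lemma 3.** *Let $\lambda\ge0$ be a random variable with finite support, let $u(t)=\mathbb Ee^{-\lambda t}$, and let $\ell>0$. Then*
$$\int_0^\ell\frac{\mathbb E[(\chi(\lambda)-1)e^{-\lambda t}]}{u(t)}\,dt\le\mu(\ell)\,\mathbb E[\chi(\lambda)]\int_0^\ell\frac{dt}{u(t)}.$$

*Proof.* We first record two properties of $\chi$. Let $\mathcal L(x)=\coth x-1/x$. The quotient $\mathcal L(x)/x=\sum_{k\ge1}2/(x^2+\pi^2k^2)$ is decreasing, so $1-\mathcal L^2=\mathcal L'+2\mathcal L/x\ge3\mathcal L'$. With $x=y/2$,
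$$\sigma(y)=\frac{1+\mathcal L(x)}2,\qquad\chi''(y)=\frac{\mathcal L(x)}{2x}\Big(\frac x{\sinh x}\Big)^2.$$
Hence $\sigma'\le\sigma(1-\sigma)/3$, and $\chi''$ is positive and decreasing.

By convexity, every secant of $\chi$ on $[0,\infty)$ with an endpoint at $y$ has slope at least $\sigma(y)$. The quotient $(\chi(\lambda)-\chi(y)-\chi'(y)(\lambda-y))/(\lambda-y)^2$ decreases in $\lambda$ and equals $\sigma'(y)$ at $\lambda=0$. Together these facts give
$$0\le\chi(\lambda)-\chi(y)-\chi'(y)(\lambda-y)\le\frac{\chi'(y)}{3\chi(y)}\big(\chi(\lambda)-\chi(y)\big)(\lambda-y).\tag3$$

Now put
$$I=\frac1\ell\int_0^\ell\frac{dt}{u(t)},\qquad p(\lambda)=\frac1\ell\int_0^\ell\frac{e^{-\lambda t}}{u(t)}dt,\qquad L=-\log u(\ell).$$
Let $\nu$ be the probability measure with density $p$ relative to the law of $\lambda$. Then $\mathbb E_\nu\lambda=L/\ell$, and log-convexity of $u$ gives $I\ge h(L)$. Define $y$ by $\chi(y)=\mathbb E_\nu\chi(\lambda)$, and let $L'=y\ell$. The lemma asserts that
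$$\psi(y)\le\mu(\ell)Z,\qquad\text{where } Z=I\,\mathbb E[\chi(\lambda)]/\chi(y).$$

Taking $\nu$-expectations in (3) shows that $L'\ge L$. Combined with the secant bound at $L'$, it also gives
$$\mathrm{Cov}_\nu\big(\chi(\lambda),\chi(\lambda\ell)\big)\ge\ell\sigma(L')\,\mathbb E_\nu\big[(\chi(\lambda)-\chi(y))(\lambda-y)\big]\ge3\sigma(L')\chi(y)(L'-L).$$

The product $p(\lambda)\chi(\lambda\ell)$ is the mean of the nondecreasing function $1/u$ under the density proportional to $e^{-\lambda t}$ on $[0,\ell]$. It is therefore nonincreasing in $\lambda$, and it equals $I$ at $\lambda=0$. Consequently $I/p(\lambda)-\chi(\lambda\ell)$ is nondecreasing, and has nonnegative covariance with $\chi(\lambda)$. Since $\mathbb E_\nu[I/p]=I$ and $\mathbb E_\nu[\chi I/p]=I\,\mathbb E\chi$, we conclude that
$$Z\ge h(L)+3\sigma(L')(L'-L).$$

If $h(L')\le3$, then $Z\ge h(L)+h'(L')(L'-L)\ge h(L')$, and the claim follows. Otherwise $L'>L_*$, so $3\sigma(L')\ge h(L_*)/L_*$ and $Z\ge L'h(L_*)/L_*$. Concavity gives $\psi(y)\le(L'/L_*)\psi(L_*/\ell)$. Hence $\psi(y)/Z\le\psi(L_*/\ell)/h(L_*)\le\mu(\ell)$. ∎

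**Lemma 4.** *For every $\vartheta\in[0,1)$ and $\tau>0$ there is $\ell_0\ge0$ such that*
$$(1-\vartheta)\,\frac{\ell_0+\vartheta\tau\mu(\ell_0)}{1-\vartheta\mu(\ell_0)}\le\Psi(\tau).$$

*Proof.* For $\vartheta=0$ take $\ell_0=0$. Otherwise, for $\lambda>0$ define $L$ by $\chi(L)-1=\lambda\psi'(\lambda)/\psi(\lambda)$, and put $\ell_0=L/\lambda$. Then $\lambda$ is a stationary point of the log-concave function defining $\mu(\ell_0)$, so $\mu(\ell_0)=\psi(\lambda)/h(L)$.

Let $\varepsilon=1-e^{-\lambda}$ and $z=L/\varphi(\varepsilon)$. Since $\varphi(\varepsilon)=\lambda^2\psi'(\lambda)$,
$$\ell_0+zh(L)\mu(\ell_0)=z\big(\lambda\psi'(\lambda)+\psi(\lambda)\big)=\varepsilon z.$$
As $\lambda\to0$ we have $L\to L_*$, $\varepsilon\to0$ and $z\to\infty$. As $\lambda\to\infty$ we have $L\to0$ and $z\to0$. By continuity, some $\lambda$ satisfies $zh(L)=\vartheta(\tau+\varepsilon z)$. For this $\lambda$ the left side of the claim equals $(1-\vartheta)\varepsilon z$, which is at most $\Psi(\tau)$ by (2). ∎

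### 4.2. Epochs and thinning

Fix $\alpha\in(0,1/2)$. If $\tau<\alpha$, Lemma 1 gives $\mathrm{Reg}^*\le T\le(1+O(\alpha^{1/3}))N\Psi(\tau)$. We therefore assume $\tau\ge\alpha$, so that $\Psi(\tau)\asymp\sqrt\tau$. From now on, implied constants depend only on $\alpha$, and $N$ is large. Let
$$g=\lfloor\min\{K,N/K\}^{1/200}\rfloor,$$
so that $g/\log N\to\infty$.

For a *level* $\theta\in[0,1]$ put
$$b=\max\{1-\theta,\alpha\},\quad W=\frac\theta b,\quad\tilde w_i=\frac{v_i(r_i-\theta)_+}b,\quad w_i=\min\Big\{\tilde w_i,1+\frac1\alpha\Big\},\quad F=\max_{|S|=K}w(S).$$

To *play* a $K$-set $S$ for an *epoch*, offer $S'=\{i\in S:r_i>\theta\}$ until a no-purchase occurs. Record each purchase of $i$ independently with probability $(r_i-\theta)/b$. The number $X_i$ of recorded purchases is the *count* of $i$.

In the continuous-time embedding, the epoch has a standard exponential duration $E$. Given $E$, the counts are independent Poisson variables with means $\tilde w_iE$. Thus the successive counts of item $i$ are i.i.d. geometric with mean $\tilde w_i$.

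The identity $(R(A)-\theta)(1+v(A))=\sum_{i\in A}v_i(r_i-\theta)-\theta$, valid for every assortment $A$, has two consequences. First, for $0\le\varepsilon\le1$,
$$\theta^*\ge\theta+\varepsilon\ \Rightarrow\ F\ge W+\varepsilon,\qquad\theta^*\le\theta-\varepsilon\ \Rightarrow\ F\le W-\varepsilon.\tag4$$

Second, call $(\theta-R(S_t))_+$ the *loss* of a customer and $(W-w(S))_+$ the *shortfall* of an epoch. The total loss in an epoch has conditional mean $b$ times its shortfall, and conditional variance at most $1$. By Doob's inequality, over at most $n$ epochs,
$$\text{total loss}\le b\cdot\text{total shortfall}+Y,\qquad Y\ge0,\quad\mathbb EY\le2\sqrt n.\tag5$$

Let $\hat w_{i,k}$ be the mean of the first $k$ counts of $i$, capped at $1+1/\alpha$.

**Lemma 5.** *For $x>0$, $\ \Pr\big[\exists k\ge k_0:|\sqrt{\hat w_{i,k}}-\sqrt{w_i}|>x\big]\le2e^{-\alpha k_0x^2/4}$.*

*Proof.* Write $\tilde w_i=\sinh^2a$ and let $y=\sinh^2a'$. Let $\mathrm{KL}$ be the divergence of the geometric law with mean $y$ from the true law. By Ville's inequality for their likelihood ratio, the sample mean lies beyond $y$ at some $k\ge k_0$ with probability at most $e^{-k_0\mathrm{KL}}$.

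The Bhattacharyya coefficient of the two laws is $1/\cosh(a-a')$. Therefore $\mathrm{KL}\ge2\log\cosh(a-a')\ge\frac12\min\{|a-a'|,1\}^2$. The square roots of the capped means differ by at most $\sqrt{2/\alpha}\,\min\{|a-a'|,1\}$. Apply this on each side of $\tilde w_i$. ∎

Counts of different items in the same epoch are dependent. To control this, give each item a finite array, its *tape*. When the item is played, its count may be written into an empty cell chosen before the epoch. Cells left empty are finally filled with independent counts.

**Lemma 6.** *Consider items with $w_i\le g^{10}/K$. If $f_i$ is a bounded function of the tape of $i$ and an independent private seed, then $\mathrm{Var}\sum_if_i\le2g^{10}\sum_i\mathrm{Var}f_i$.*

*Proof.* For a count $X$ with mean $w$,
$$\sum_x\frac{\mathbb E\big[\Pr[X=x\mid E]^2\big]}{\Pr[X=x]}=\frac{1+w}{1+2w}\sum_x\binom{2x}x\left(\frac{w(1+w)}{(1+2w)^2}\right)^x=1+w.$$
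By Cauchy–Schwarz, $\mathrm{Var}\,\mathbb E[\phi(X)\mid E]\le w\,\mathrm{Var}\,\phi(X)$ for bounded $\phi$. Conditioning on $E$ and using Cauchy–Schwarz again, we obtain within one epoch
$$\mathrm{Var}\sum_i\phi_i(X_i)\le(1+g^{10})\sum_i\mathrm{Var}\,\phi_i(X_i).$$
The conditional expectation of $f_i$ given its seed and its filled cells is a martingale in the full filtration. Given the past, its increment in an epoch is a function of $X_i$. Apply the last inequality to these increments and sum. The seeds and the final filling contribute independent increments. ∎

### 4.3. The pilot

The pilot has a level $\theta$ and a scale $\delta\in(0,1]$. Each run uses fresh counts. Put $\Delta=\delta/K$ and
$$m_0=\lceil g^{-6}K/\delta^2\rceil,\quad m=\lceil g^{55}K/\delta^2\rceil,\quad M=g^{77},\quad\xi=g^{-21}\Delta,\quad\rho=g^9\Delta,\quad\bar\rho=g^{20}\Delta.$$
Let $\zeta_k^2=g(1+\log(m/k))/k$ for $1\le k\le m$. Set $\zeta_0=\zeta_1$, and $\zeta_k=\zeta_m$ for $k>m$.

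1. Put each item in a set $Q$ independently with probability $1/M$.
2. For an item with $k$ counts, let $U_i$ be the minimum of $1+1/\alpha$ and the numbers $(\sqrt{\hat w_{i,j}}+\zeta_j)^2$, $1\le j\le\min\{k,m\}$. Its *index* $I_i$ is $U_i$, plus a *bonus* $\bar\rho$ if $i\in Q$ and $k<m$.
3. In each epoch take $K$ items with the largest indices. The smallest of these indices is the *threshold*. If they sum to less than $W$, stop and *reject*. Otherwise play these items.
4. An item becomes *settled* when it is played with at least $m_0$ earlier counts and no bonus. Let $s$ be the threshold of the epoch in which the number of settled items first reaches $2MK$.
5. If $s\ge W/K+\rho$, stop and *certify* any $K$ settled items. Otherwise repeat step 3 for $m$ more epochs and stop with a *profile*.

Indices and thresholds never increase. For the analysis, order the items so that $w_1\ge\dots\ge w_N$. The pilot *fails* unless
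$$|\sqrt{\hat w_{i,k}}-\sqrt{w_i}|\le\zeta_k\quad(i\le N,\ k\le m),\tag6$$
$$\big|M|Q\cap[k]|-k\big|\le g^{-20}\max\{k,K\}\quad(k\le N).\tag7$$
Lemma 5 on the ranges $m2^{-j-1}<k\le m2^{-j}$, together with the Chernoff bound for (7), shows that failure has probability $Ne^{-\Omega(g)}$.

**Lemma 7.** *Barring failure, the following hold.*

*(i) The total shortfall in the first $N/\delta^2$ epochs of the pilot is $O(g^{-2}N/\delta)$.*

*(ii) Rejection implies $F<W$, and a certified set has weight at least $W$.*

*(iii) If a profile is returned, then $s-\rho\le w_{2MK}\le w_K\le s$. Every item with fewer than $m$ counts satisfies $w_i+\bar\rho\,\mathbf 1\{i\in Q\}\le s$.*

*Proof.* By (6), $\sqrt{w_i}\le\sqrt{U_i}\le\sqrt{w_i}+2\zeta_k$. This proves the claim about rejection. It also shows that settled items satisfy $\sqrt{w_i}\ge\sqrt s-2\zeta_{m_0}$, where $\zeta_{m_0}\le g^4\delta/\sqrt K$. If $s\ge W/K+\rho$, this gives $w_i\ge W/K$. Otherwise it gives $w_i\ge s-4\sqrt s\,\zeta_{m_0}\ge s-\rho$. The bound $w_K\le s$ holds because indices dominate weights. An item with fewer than $m$ counts was omitted in one of the last $m$ epochs, so its index was then at most $s$. This proves (ii) and (iii).

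For (i), consider an epoch with $w(S)<W$. If the threshold is at least $W/K$, bound the shortfall by $\sum_{i\in S}(W/K-w_i)_+$. Otherwise bound it by $\sum_{i\in S}(I_i-w_i)$, and call the items with $I_i\ge W/K$ exceptional. In both cases a non-exceptional item with $k$ counts contributes at most its bonus plus $4\zeta_k\sqrt{W/K}$. These contributions sum as follows.

- Bonuses contribute at most $|Q|m\bar\rho$.
- Plays with $k<m_0$ contribute $O(Ng\sqrt{m_0/K})$.
- There are $O(m(N/M+MK))$ plays with $m_0\le k<m$, each contributing $O(g^4\Delta)$.
- Plays with $k\ge m$ contribute $O(g^{-27}\delta)$ per epoch.

Each total is $O(g^{-2}N/\delta)$.

In the $t$-th epoch with threshold below $W/K$, every exceptional item has been played in all $t-1$ earlier such epochs. By Cauchy–Schwarz, these items contribute at most $4\zeta_{t-1}\sqrt{KW}+4K\zeta_{t-1}^2$. The sum over $t$ is $O(\sqrt{Kgm}+Kg\log^2m+g^{-27}N/\delta)$, which is also $O(g^{-2}N/\delta)$. ∎

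We now define the profile. Call an item *measured* if it has at least $m$ counts, and write $\hat w_i=\hat w_{i,m}$. Let
$$H=\{i\text{ measured}:\hat w_i>s+\xi\},\qquad\mathcal K=\{|H|+1,\dots,K\}.$$
For $i\in Q$, let $\hat x_i$ be the projection of $\hat w_i$ onto $[s-\bar\rho,s]$ if $i$ is measured, and $s-\bar\rho$ otherwise. Repeat each $\hat x_i$ exactly $M$ times and sort the resulting list as $y_1\ge y_2\ge\cdots$. Put
$$c_0=y_{MK},\qquad\widehat F=\hat w(H)+\sum_{k\in\mathcal K}y_k.$$
For the analysis, call the items of $[K]\setminus H$ *targets*. List their weights in decreasing order as $w'_k$, $k\in\mathcal K$.

**Lemma 8.** *Barring failure, a profile has the following properties.*

*(i) $H\subseteq[K-1]$, and $w_i\le s+2\xi\le g^{10}/K$ for $i\notin H$.*

*(ii) $\sum_{k\in\mathcal K}|y_k-w'_k|=O(g^{-11}\delta)$ and $|\widehat F-F|=O(g^{-11}\delta)(1+\sqrt F)$.*

*(iii) $\max\{0,w_{2MK}-\xi\}\le c_0\le s$, and at least $K$ measured items have $\hat w_i\ge c_0$.*

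*Proof.* We have $\zeta_m\le g^{-27}\delta/\sqrt K$. Hence a measured item satisfies $|\hat w_i-w_i|\le\xi$ whenever either number is at most $g^{10}/K$. With Lemma 7(iii) this gives (i). It also gives $|\hat x_i-x_i|\le\xi$ on $Q$, where $x_i$ is the projection of $w_i$ onto $[s-\bar\rho,s]$.

Sorting preserves this bound. Thus $|y_k-x_{i(k)}|\le\xi$, where $i(k)$ is the $\lceil k/M\rceil$-th element of $Q$. For $k\le K$, (7) gives $|i(k)-k|\le3g^{-20}K$. The sequence $x_1,\dots,x_{2K}$ is monotone with range at most $\rho$, so telescoping yields
$$\sum_{k\le K}|x_{i(k)}-x_k|\le6g^{-20}K\rho.$$
Since $|w'_k-x_k|\le2\xi$, the first bound in (ii) follows. The second then follows from $|\hat w(H)-w(H)|\le2\zeta_m\sqrt{KF}+K\zeta_m^2$.

By (7), $|Q\cap[2MK]|\ge K$, so $c_0\ge w_{2MK}-\xi>s-\bar\rho$. The $K$ largest $\hat x_i$ therefore belong to measured items and equal $\min\{\hat w_i,s\}$. This proves (iii). ∎

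### 4.4. Screening against a price

In this subsection $\theta\le\theta^*$, so $F\ge W$. Take $\delta=\min\{1,\tau^{-1/2}\}$ and $\vartheta=W/(1+W)$, and let $\ell_0$ be given by Lemma 4. Put
$$\ell=\ell_0+\alpha\Psi(\tau),\quad n=\left\lceil\frac{T+N\ell}{1+W-W\mu(\ell)}\right\rceil,\quad J=g^{20},\quad a=\frac\ell J,\quad\eta=\frac\Delta g,\quad\kappa=\frac1{gK}.$$
Since $\ell_0\le(1+W)\Psi(\tau)$, we have $\ell\asymp1/\delta$, $n\asymp T$ and $N/\delta\asymp\delta T\asymp\sqrt{NT}$.

The *main stage* first runs the pilot. If a set is certified, it is played from then on. If a profile is returned, the stage screens items for $n$ epochs as described below, and afterwards offers anything.

**The price.** For $c\in[c_0+\eta,s+\eta]$ define
$$\lambda(x)=\chi^{-1}\left(\frac{\max\{x,c\}+\kappa}{c+\kappa}\right),\qquad f(x)=\frac1{\max\{c-x,\eta/2\}},\qquad D=M\sum_{i\in Q}f(\hat x_i),$$
$$u(z)=\sum_{k\in\mathcal K}e^{-\lambda(y_k)z},\qquad G(z)=\sum_{k\in\mathcal K}(y_k-c)_+e^{-\lambda(y_k)z},\qquad t(c)=D\int_0^\ell\frac{dz}{u(z)}.$$
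Here $u$ predicts the number of targets not yet found, and $t(c)$ predicts the duration of screening. The function $\lambda$ is $(2/\kappa)$-Lipschitz, because $\chi'\ge1/2$.

Choose the smallest $c$ in the interval with $t(c)\le n$, or $c=s+\eta$ if there is none. Then $c-c_0\le2\rho$ and $G\le2\rho u$. By continuity of $t$,
$$t(c)>n\ \Rightarrow\ G\equiv0,\qquad t(c)<n\ \Rightarrow\ c=c_0+\eta.\tag8$$

**The rounds.** A *trial* of item $i$ starts with credit $a$ and adds $X_i-c$ in each epoch. It ends when the credit is nonpositive or after $m$ epochs. It *passes* if the credit is still positive after $m$ epochs. A passing item joins the *pool*, with the mean of these $m$ counts as its estimate. The initial pool consists of $|\mathcal K|$ measured items outside $H$ with $\hat w_i\ge c_0$.

In round $j=0,\dots,J-1$, every item outside $H$ and the pool receives one trial. Trials run in $\lceil u(ja)\rceil$ slots, and a finished trial is replaced at once while untried items remain. The set $H$ is always played. All other slots hold the pool items with the largest estimates. After the last round, only $H$ and the pool are used.

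The stage *fails* if its pilot fails or some pool estimate is in error by more than $\xi$. By Lemma 5, failure has probability at most $1/N$. In Lemmas 9 and 10 we condition on a pilot that returned a profile without failing. For the analysis we let all $J$ rounds run to completion.

**Lemma 9.** *A trial of item $i$ passes with probability at least $1-e^{-a\lambda(w_i)}$. The total length $B_j$ of the trials in round $j$ satisfies*
$$\mathbb E|B_j-aD|=O(g^{-20})(aD+KT/J).$$

*Proof.* Let $w=w_i>c$, $\lambda=\lambda(w)$ and $p=1-e^{-\lambda}$. Since $\kappa\ge w^2$ and $\lambda-p\ge p^2/2$,
$$\lambda c=wp-\kappa(\lambda-p)\le wp-w^2p^2/2\le\log(1+wp).$$
Hence $\exp(-\lambda\cdot\text{credit})$ is a supermartingale, which proves the first claim.

Now let $i>2MK$, so that $c-w_i\ge\eta/2$ by Lemma 8(iii). Let $Z$ be the credit after $m$ epochs if the trial is not stopped. The event $Z>0$ requires a sample mean above $c-a/m>w_i+\xi$. By Lemma 5 it has probability $e^{-\Omega(g)}$. Since $\mathbb EZ<0$, Cauchy–Schwarz gives
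$$\mathbb EZ_+\le(\Pr[Z>0]\,\mathrm{Var}Z)^{1/2}=O(g^{-20}a).$$
The final credit lies between $-c$ and $Z_+$, and $c=O(g^{-20}a)$. By Wald's identity, the expected length of the trial is $(1+O(g^{-20}))\,a/(c-w_i)$. The same probability bound shows that the expected size of the pool is $O(MK)$.

We compare the conditional mean of $B_j$ with $a\sum_if(x_i)$, item by item.

- Items in the pool or in $[2MK]$ contribute at most $m$ each to both quantities. The expected total is $O(MKm)=O(g^{-20}KT/J)$.
- Items with $w_i<s-\bar\rho$ contribute $O(Na/\bar\rho)=O(g^{-20}KT/J)$ in total to both.
- For the remaining items, the two contributions agree up to a factor $1+O(g^{-20})$.

Next, $f(\hat x_i)=(1+O(\xi/\eta))f(x_i)$. As $f(x_i)$ is nonincreasing in $i$, summation by parts and (7) give
$$\Big|D-\sum_if(x_i)\Big|=O(g^{-20})\Big(\sum_if(x_i)+K/\eta\Big).$$
Here $aK/\eta\le Km$. Finally, Lemma 6 bounds the conditional variance of $B_j$ by $2g^{10}m$ times its conditional mean. The conditional standard deviation is thus at most $g^{-20}$ times that mean, plus $g^{30}m$. Combining these estimates proves the lemma. ∎

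Let $P=\sum_{k\in\mathcal K}(c-y_k)_+$.

**Lemma 10.** *There is a random variable $\Xi\ge0$ with $\mathbb E\Xi=O(\delta/g)$ such that, barring failure, every epoch of round $j$ with $q$ active trials satisfies*
$$F-w(S)\le\sum_{i\text{ on trial}}(c-w_i)_++\Big[G(ja)+(c-c_0)(u(ja)-q)_+\Big]-P+\Xi.\tag9$$
*After the last round this holds with $j=J$ and $q=0$.*

*Proof.* Give each target a tape of $J$ blocks of $m$ cells, one block per round. By Lemma 9, private coins can retain passing blocks so that each block of target $k$ is retained with probability exactly $1-e^{-a\lambda(w'_k)}$.

Call a target *marked* at round $j$ if one of its first $j$ blocks is retained. A marked target is in the pool and has weight above $c$. Let $Y_j$ be the number of unmarked targets, and let $\Gamma_j$ be the sum of $(w'_k-c)_+$ over them.

Lemma 8(ii) and the Lipschitz bound on $\lambda$ give
$$\rho\,|\mathbb EY_j-u(ja)|+|\mathbb E\Gamma_j-G(ja)|=O\big((1+\rho\ell/\kappa)g^{-11}\delta\big)=O(\delta/g).$$
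By Lemma 6, $\rho Y_j$ and $\Gamma_j$ have standard deviations $O(g^5\rho\sqrt K)$. Summing these over $j\le J$ shows that
$$\mathbb E\max_j\big(\rho|Y_j-u(ja)|+|\Gamma_j-G(ja)|\big)=O(\delta/g).\tag{10}$$

Let $A$ be the set of $|\mathcal K|-q$ pool items being played. Then
$$F-w(S)=\sum_{i\text{ on trial}}(c-w_i)+\sum_{k\in\mathcal K}(w'_k-c)-\sum_{i\in A}(w_i-c).$$
The weight of $A$ is within $2K\xi$ of that of the best pool subset of its size. Form one such subset from the marked targets. If $q\le Y_j$, add $Y_j-q$ further items of the initial pool, each of weight at least $c_0-\xi$. If $q>Y_j$, delete $q-Y_j$ targets, each of weight at most $c+2\rho$. The last two sums together are therefore at most
$$\Gamma_j-\sum_k(c-w'_k)_++(c-c_0)(Y_j-q)_++2\rho(q-Y_j)_++3K\xi.$$
Now use (10), Lemma 8(ii) and $q\le u(ja)+1$. ∎

**Lemma 11.** *If $\theta\le\theta^*$, the total loss of the first $T$ customers of the main stage satisfies*
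$$\mathbb E\big[\text{total loss}\cdot\mathbf 1\{\text{no failure}\}\big]\le(1+\alpha)^2N\Psi(\tau)+O(\sqrt{NT}/g).$$

*Proof.* Call a nonnegative random variable *negligible* if its mean is $O(\delta T/g)$. All pathwise bounds below are stated barring failure. By Lemma 7 and (5), the pilot does not reject and its loss is negligible. A certified set has no loss. It remains to treat a profile.

Put $\bar G=\mu(\ell)\sum_{k\in\mathcal K}(\max\{y_k,c\}+\kappa)$. Apply Lemma 3 to the uniform distribution on the numbers $\lambda(y_k)$. Since $G$ is nonincreasing, we get
$$D\int_0^\ell\frac{G}{u}\le\bar G\,t(c),\qquad G(\ell)\le\bar G.\tag{11}$$
Lemma 8(ii) and $\mu(\ell)\le\min\{1,1/\ell\}$ give
$$\bar G-P\le\mu(\ell)F+O(\delta/g).\tag{12}$$

We sum (9) over the $n$ screening epochs. Write $\bar t=\min\{t(c),n\}$.

*Trials.* A credit never falls below $-c$, and there are at most $JN$ trials. The first term of (9) therefore sums to at most $JN(a+c)+\sum(X_i-w_i)$, where the last sum is over trial plays of items with $w_i<c$. That sum is a martingale with variance $O(g^{20}n)$. So the total is at most $N\ell$ plus a negligible term.

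*Epochs within rounds.* Each round has at most $m$ epochs in which some trial slot has no trial. In these the bracket in (9) is at most $4K\rho$, and $JmK\rho$ is negligible. The other epochs contribute at most $\sum_jB_jG(ja)/u(ja)$.

By (8), this vanishes if $t(c)>n$. Otherwise $aD\le Kn/J$. The ratio $G/u$ is at most $2\rho$, and it is nonincreasing because $(y-c)_+$ and $\lambda(y)$ are both nondecreasing in $y$. Lemma 9 and (11) then bound the contribution by $\bar G\bar t$ plus a negligible term.

*Epochs after the last round.* Here the bracket is at most $4\rho u(\ell)$. Its sum is negligible if $u(\ell)\le g^{-10}K$, so suppose otherwise.

The rounds last $\Theta\ge\sum_jB_j/\lceil u(ja)\rceil$ epochs in total. Over an interval of length $a$, $u$ changes by a factor $1+O(\rho a/\kappa)=1+O(g^{-10})$. Hence $\sum_jaD/\lceil u(ja)\rceil=(1+O(g^{-10}))t(c)$, and Lemma 9 gives
$$\mathbb E(t(c)-\Theta)_+=O(g^{-10})(t(c)+T).$$
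Since $(\bar t-\Theta)_+\le(\bar t/t(c))(t(c)-\Theta)_+$, the quantity $K\rho(\bar t-\Theta)_+$ is negligible.

Apart from these $(\bar t-\Theta)_+$ epochs, at most $n-\bar t$ remain. If $n>\bar t$, then (8) and (11) bound the bracket by $\bar G+K\eta$. The contribution is therefore at most $\bar G(n-\bar t)$ plus a negligible term.

Adding the three parts and using (12), the sum of $F-w(S)$ is at most $N\ell+n\mu(\ell)F$ plus a negligible term. If $W=0$ there is no shortfall. Otherwise $(W-w(S))_+\le(W/F)(F-w(S))$. Thus, up to a negligible term, the total shortfall is at most
$$\Sigma:=N\ell+n\mu(\ell)W=N\,\frac{\ell+\vartheta\tau\mu(\ell)}{1-\vartheta\mu(\ell)}+O(1).$$

The number of customers in an epoch can be coupled to dominate a geometric variable whose mean is $1+W$ minus the shortfall. That variable has variance $O(1)$. Since $n(1+W)\ge T+\Sigma$, the number of customers left after the $n$ epochs is negligible.

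By (5), the total loss is at most $b\Sigma$ plus a negligible term. Finally, $b=(b+\theta)(1-\vartheta)\le(1+\alpha)(1-\vartheta)$. Lemma 4 and $\mu(\ell)\le\mu(\ell_0)\le1$ give $(1-\vartheta)\Sigma\le(1+\alpha)N\Psi(\tau)+O(1)$. ∎

### 4.5. Putting everything together

It remains to locate $\theta^*$. During a run at level $\theta$, let $\Phi$ be the running sum of $\theta-r_{i_t}$. It differs from the running sum of $\theta-R(S_t)$ by a martingale. Over $t$ customers, the maximum absolute value of this martingale has mean at most $2\sqrt t$.

**A test.** Given a margin $\varepsilon\le1$ and a scale $\delta'\le\min\{1,g\varepsilon\}$, let $\Lambda=g^{-3/2}N/\delta'$. Run the pilot at level $\theta$ and scale $\delta'$ for at most $\lceil2\Lambda/\varepsilon\rceil\le N/\delta'^2$ customers.

- Answer *no* as soon as $\Phi>\Lambda$ or the pilot rejects.
- If a profile is returned, answer *yes* if $\widehat F\ge W$, and *no* otherwise.
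- If a set is certified or the customers are used up, answer *yes*.

Suppose $\theta^*\ge\theta+\varepsilon$. Barring failure, (4) and Lemmas 7 and 8 show that *no* requires $\Phi>\Lambda$. This has probability $o(1)$ by Lemma 7(i), (5) and Markov's inequality.

Suppose $\theta^*\le\theta-\varepsilon$. Barring failure, *yes* requires using up the customers with $\Phi\le\Lambda$. At that time $\sum(\theta-R(S_t))\ge2\Lambda$, so this also has probability $o(1)$.

In both cases the error probability is at most $1/10$. On every instance, optional stopping gives $\mathbb E\sum(\theta-R(S_t))\le\Lambda+1$ over one test.

**The policy.** Keep $\delta=\min\{1,\tau^{-1/2}\}$. Let $j_0$ be the largest integer with $\frac14(\frac34)^{j_0}\ge\delta/g$, and put
$$\varepsilon_j=\tfrac14\big(\tfrac34\big)^{j_0-j},\qquad\delta_j=\min\big\{1,\big(\tfrac43\big)^{j/2}\delta\big\}\le g\varepsilon_j.$$

Start from the interval $[0,1]$. At step $j=j_0,\dots,0$ the current interval has length $4\varepsilon_j$. Test its midpoint $4(g+j)+1$ times with margin $\varepsilon_j$ and scale $\delta_j$. Delete the lowest quarter if the majority says *yes*, and the highest quarter otherwise. By Hoeffding's inequality, step $j$ deletes $\theta^*$ with probability at most $e^{-g-j}$.

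Then run the main stage, with $\theta$ equal to the left endpoint of the last interval. Fix a policy $\pi^\circ$ with worst-case regret at most $\mathrm{Reg}^*+1$. Switch to a fresh copy of $\pi^\circ$ if, during the main stage, $\Phi$ exceeds $g\sqrt{NT}$ or the pilot rejects. An instruction can be impossible to carry out only after a failure. In that case a test answers *no* and the main stage switches to $\pi^\circ$.

**The regret.** Before any switch, write the regret of customer $t$ as $(\theta^*-\theta_t)+(\theta_t-R(S_t))$, where $\theta_t$ is the current level.

While $\theta^*$ lies in the interval, the first term sums to $O(\Lambda)$ per test, and to $O(\varepsilon_0T)=o(\sqrt{NT})$ in the main stage. If $\theta^*$ is deleted at step $j$, all later levels are within $4\varepsilon_j$ of it. This adds at most $\sum_je^{-g-j}\,4\varepsilon_jT=o(\sqrt{NT})$ in expectation. Counting both terms, the remaining cost of all tests is
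$$O\Big(\sum_{j\le j_0}(g+j)\,g^{-3/2}N/\delta_j\Big)=O\big(g^{-1/2}\log g\cdot N/\delta\big)=o(\sqrt{NT}).$$

In the main stage, the second term sums to at most $g\sqrt{NT}+1$ plus the martingale maximum. We use this bound when $\theta>\theta^*$ or the stage fails, an event of probability $O(1/N)$. Otherwise we use Lemma 11. That lemma and Markov's inequality also show that the switch to $\pi^\circ$ has probability $O(1/g)$. Hence
$$\mathrm{Reg}^*\le(1+\alpha)^2N\Psi(\tau)+o(\sqrt{NT})+O(1/g)\,(\mathrm{Reg}^*+1).$$
Since $\mathrm{Reg}^*$ is finite and $N\Psi(\tau)\asymp\sqrt{NT}$, we get $\mathrm{Reg}^*\le((1+\alpha)^2+o(1))N\Psi(\tau)$, uniformly over $\tau\ge\alpha$. The case $\tau<\alpha$ was handled at the start of Section 4.2. Letting $\alpha\to0$ proves part (b) and completes the proof of Theorem 1. ∎
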